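# Pay-As-You-Go Privacy Amplification for Reused Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

A private stochastic line search draws one minibatch and returns to it until a step size is accepted. The budget $V$ spent on the batch is therefore known only afterwards, whereas existing amplification theorems need it in advance. We show how to amplify such a realized budget. Let $\mathsf{amp}(v)$ be the Rényi privacy loss, at an integer order, of a Poisson-subsampled Gaussian mechanism with zCDP parameter $v$. For adaptive sequences of Gaussian and pure differentially private mechanisms, the charge $K\,\mathsf{amp}(\kappa V)$ is valid at every sampling ratio if and only if

$$\kappa\ge 3+2\sqrt2\qquad\text{and}\qquad K\ge\frac{\kappa-1-\sqrt{\kappa^2-6\kappa+1}}{2\kappa}.$$

Below the threshold on $\kappa$, an algorithm can reveal a record almost with certainty while being charged almost nothing. This includes the natural charge $\mathsf{amp}(V)$. For small budgets, the price of not committing in advance is only a factor $1+\Theta(\sqrt V)$.

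## 1 Introduction

Consider minimizing a finite sum $\frac1n\sum_i f(\mathbf w;\mathbf d_i)$ under differential privacy. The stochastic Armijo rule [2] draws a minibatch $B$, computes a gradient $\mathbf g$ on it, and looks for a step size $\eta$ such that

$$f_B(\mathbf w-\eta\mathbf g)\le f_B(\mathbf w)-a\eta\|\mathbf g\|_2^2,$$

where $a\in(0,1)$ and the objective is evaluated on the same batch. Chen and Lee [1] gave a private version, DP-BLSGD. It releases a noisy gradient on $B$ and runs a noisy line search on $B$. If the search fails, it may raise its budgets, and it searches again.

DP-BLSGD amplifies each access separately and adds the results. That would be correct if every access used a fresh batch. With a shared batch there are two difficulties.

First, the accesses share one sampling event, so their budgets should be added before they are amplified. This is easy to repair when the total is fixed.

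Second, the total is not fixed. Early outputs indicate whether a given record was sampled, and an algorithm may return to exactly those batches that seem to contain it. The available remedy is to impose a cap and pay for the whole cap on every batch, however rarely it is reached.

We ask whether an algorithm can keep the usual factor $q^2$ from sampling at ratio $q$ while paying only for what it uses. We obtain three results.

- **An amplification theorem for realized budgets.** It holds for every sampling ratio and every integer order, needs no cap, and allows accesses to different batches to be interleaved. One instance is the charge $\frac13\mathsf{amp}(6V)$.
- **Matching lower bounds.** We determine all valid charges of the form $K\,\mathsf{amp}(\kappa V)$, and give a membership attack whenever $\kappa<3+2\sqrt2$.
- **Sound accounting for private line search.** On batches whose budgets stay below a small $\bar v$, it costs a factor $1+O(\sqrt{\bar v})$ more than amplifying each access separately. This order is optimal.

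Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 gives the accountant, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Related Work

Rényi accounting for subsampling began with the moments accountant [4]. Mironov, Talwar and Zhang [5] analyzed the subsampled Gaussian exactly. Zhu and Wang [6] treated general mechanisms, and Steinke [7] gave the tight general bound at integer orders. All of these fix the privacy of the base mechanism before the batch is read. Amplification for matrix mechanisms [8] tracks what earlier outputs reveal about a sampling event, but for a mechanism fixed in advance.

Privacy filters and odometers [9, 10] allow budgets to be chosen adaptively, and recent work studies their exact-composition versions [11, 12]. They amplify a step when that step draws its own sample. They do not amplify several steps that share one hidden sample.

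Ex-post privacy [13] lets the privacy bound depend on the output, as in Brownian noise reduction [14]. We use the ex-post Rényi definition of Ghazi et al. [15] and Räisä, Koskela and Honkela [16]. We know of no earlier subsampling theorem for it with the factor $q^2$. Proposition 2 shows that no such theorem can treat the base mechanism as a black box.

Two ingredients of our proofs are borrowed. The symmetry argument in Lemma 4 is from [5]. Splitting a moment of an exponential martingale by Hölder's inequality, and testing sharpness on Brownian passage times, are classical in the study of Novikov-type conditions [17, 18]. The number $3+2\sqrt2$ occurs there as a constant for second moments. Our task is to retain the factor $q^2$ without error terms, in both directions of the neighboring relation.

## 3 Preliminaries

Datasets are neighbors, written $D\sim D'$, if one is obtained by adding a record to the other. A Poisson batch contains each record independently with probability $q\in(0,1)$. Throughout, $\alpha\ge2$ is an integer fixed in advance.

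**Definition 1 (RDP and zCDP [3, 19]).** Let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q(dP/dQ)^\lambda$. A mechanism $\mathcal M$ is $(\lambda,\epsilon)$-RDP if $D_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all $D\sim D'$. It is $\rho$-zCDP if it is $(\lambda,\lambda\rho)$-RDP for all $\lambda>1$.

**Definition 2 (Ex-post RDP [15, 16]).** For a function $\epsilon(y)$ of the output, $\mathcal M$ is ex-post $(\alpha,\epsilon(\cdot))$-RDP if, for all $D\sim D'$,

$$\mathbb E_{y\sim\mathcal M(D')}\left[\Big(\frac{d\mathcal M(D)}{d\mathcal M(D')}(y)\Big)^{\alpha}e^{-(\alpha-1)\epsilon(y)}\right]\le1.$$

If $\epsilon(y)\le\epsilon_{tot}$ always, this implies $(\alpha,\epsilon_{tot})$-RDP.

Put

$$w_k=\binom\alpha kq^k(1-q)^{\alpha-k},\qquad A(v)=\sum_{k=0}^\alpha w_ke^{k(k-1)v},\qquad \mathsf{amp}(v)=\frac{\log A(v)}{\alpha-1}.$$

A $v$-zCDP mechanism run on a Poisson batch is $(\alpha,\mathsf{amp}(v))$-RDP, with equality for the Gaussian mechanism [5, 7]. The function $\mathsf{amp}$ is convex and vanishes at zero. For fixed $v$,

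$$\mathsf{amp}(v)=\tfrac\alpha2q^2(e^{2v}-1)+O(q^3).\tag{1}$$

We measure the budget of an access by a symmetric form of zCDP.

**Definition 3 (Cost).** A pair of distributions $(\tilde P,\tilde Q)$ is *symmetric* if a measurable involution exchanges them. A mechanism $\mathcal M$ has *cost* $\rho$ if, for each $D\sim D'$, the pair $(\mathcal M(D),\mathcal M(D'))$ is the image under one Markov kernel of a symmetric pair with $D_\lambda(\tilde P\|\tilde Q)\le\lambda\rho$ for all $\lambda>1$.

**Lemma 1.** *A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ has cost $\Delta^2/(2\sigma^2)$. An $\epsilon$-DP mechanism has cost $\epsilon^2/2$. Any $\rho$-zCDP mechanism has cost $2\rho$.*

*Proof.* A reflection exchanges two Gaussians of equal covariance. An $\epsilon$-DP pair is a post-processing of binary randomized response [20], which is symmetric and $\epsilon^2/2$-zCDP [19]. Any pair $(P,Q)$ is a projection of the symmetric pair $(P\otimes Q,Q\otimes P)$. ∎

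## 4 Algorithms

We describe the accountant and then apply it. The remaining proofs are in the appendices.

### 4.1 Privacy Budget Tracking for Reused Batches

A *batch-reusing algorithm* has access to independent, hidden Poisson batches $B_1,B_2,\dots$. In each round it uses its earlier outputs and data-independent coins either to stop, or to choose a batch, a number $\rho$, and a mechanism of cost $\rho$ to run on that batch. Its output is the whole transcript. The number of rounds has some finite bound, which does not enter our results.

A batch is *opened* when it is first chosen. Let $V_i$ be the total cost spent on $B_i$. A function $c\ge0$ is a *valid charge* if every batch-reusing algorithm is ex-post $(\alpha,\sum_ic(V_i))$-RDP, where the sum runs over opened batches.

Our charge has two parameters: $\gamma\in(0,1)$ and a prepaid budget $v_0\ge0$. Set

$$\kappa_\gamma=\frac{1+\gamma}{\gamma(1-\gamma)},\qquad u=\frac{1+\gamma}{1-\gamma}\,v_0,$$

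$$c_{\gamma,v_0}(v)=(1-\gamma)\,\mathsf{amp}(u)+\gamma\,\mathsf{amp}\big(u+\kappa_\gamma(v-v_0)_+\big).\tag{2}$$

> **Algorithm 1: Amplified filter for reused batches**
>
> **Input:** order $\alpha$, sampling ratio $q$, total budget $\epsilon_{tot}$.
>
> For each request to run a mechanism $\mathcal M$ of cost $\rho$ on batch $i$:
>
> 1. If the batch is new, fix its parameters $(\gamma,v_0)$, let $c_i=c_{\gamma,v_0}$, draw $B_i$, and set $V_i\gets0$.
> 2. If $c_i(V_i+\rho)+\sum_{j\ne i}c_j(V_j)>\epsilon_{tot}$, discard the request and halt.
> 3. Otherwise release $\mathcal M(B_i)$ and set $V_i\gets V_i+\rho$.

**Theorem 1.** *The charge (2) is valid for every $q\in(0,1)$ and every integer $\alpha\ge2$. Each batch may have its own parameters, chosen from the transcript at the time it is opened. In particular, Algorithm 1 is $(\alpha,\epsilon_{tot})$-RDP.*

### 4.2 Choice of Parameters

If a batch will never use more than $v_0$, we may let $\gamma\to0$ by Fatou's lemma. This recovers the classical charge $\mathsf{amp}(v_0)$.

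With no prepayment, the charge is $\gamma\,\mathsf{amp}(\kappa_\gamma V)$. A smaller $\gamma$ makes small budgets cheaper and large budgets more expensive.

| $\gamma$ | $\sqrt2-1$ | $1/3$ | $1/5$ | $1/10$ |
|---|---|---|---|---|
| $\kappa_\gamma$ | $3+2\sqrt2$ | $6$ | $15/2$ | $110/9$ |
| Ratio to $\mathsf{amp}(V)$ as $V\to0$ | $1+\sqrt2$ | $2$ | $3/2$ | $11/9$ |

**Theorem 2.** *Let $0<\bar v\le1/(9\alpha)$ and $\gamma=\sqrt{\alpha\bar v}$. If the costs $\rho_j$ spent on a batch sum to $V\le\bar v$, then*

$$c_{\gamma,0}(V)\le e^{11\gamma}\,\alpha q^2V\le e^{11\gamma}\sum_j\mathsf{amp}(\rho_j).$$

Here $\bar v$ is only a tuning value, and the charge stays valid when it is exceeded. A cap $V_{\max}$, by comparison, costs at least $\alpha q^2V_{\max}$ on every batch. In this regime the saving is at least of order $V_{\max}/V$.

### 4.3 Line Search and Noise Reduction

Take DP-BLSGD with the Laplace line search, per-example losses clipped to $[0,C_{obj}]$, and noisy gradient sums normalized by a public constant rather than by $|B|$. The gradient has cost $\rho_{grad}$. Each line search is an instance of AboveThreshold and is $\epsilon_{BT}$-DP [1, Theorem 1]. A batch searched $m$ times therefore has

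$$V=\rho_{grad}+\tfrac12\sum_{j=1}^m\epsilon_{BT,j}^2 .$$

Theorem 1 applies although $m$ and the $\epsilon_{BT,j}$ depend on earlier outputs. The auxiliary gradient drawn between two searches uses a fresh batch once, so it keeps its usual charge $\mathsf{amp}(\rho_{grad})$.

The Brownian mechanism is equivalent to a sequence of Gaussian mechanisms whose costs sum to the cost of the last release [16, Theorem 5.2]. On a Poisson sample, noise reduction that stops at variance $\sigma^2$ can thus be charged $c_{\gamma,v_0}(\Delta^2/(2\sigma^2))$.

## 5 Lower Bounds

One optional access already breaks the natural charge. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *The charge $\mathsf{amp}$ is invalid for every $q\in(0,1)$. Moreover, suppose that for each $q$ some valid charge is at most $r\cdot\mathsf{amp}$ on $[0,\bar v]$. Then*

$$r\ge\frac{1+e^{\bar v}\,\Phi(3\sqrt{\bar v}/2)}{1+e^{\bar v}\,\Phi(-\sqrt{\bar v}/2)}=1+\frac43\sqrt{\frac{\bar v}{2\pi}}+O(\bar v).$$

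For fixed $\alpha$, this matches the order of the overhead in Theorem 2. At $\bar v=1$, which corresponds to at most two accesses with noise multiplier one, the ratio is about $1.92$.

Longer interactions show that both constants in $\gamma\,\mathsf{amp}(\kappa_\gamma V)$ are exact for $\gamma\le\sqrt2-1$. Write $\kappa_*=3+2\sqrt2$.

**Theorem 3.** *Fix an integer $\alpha\ge2$ and $K,\kappa>0$. The charge $K\,\mathsf{amp}(\kappa v)$ is valid for every $q\in(0,1)$ if and only if*

$$\kappa\ge\kappa_*\qquad\text{and}\qquad K\ge\gamma(\kappa):=\frac{\kappa-1-\sqrt{\kappa^2-6\kappa+1}}{2\kappa}.$$

*These conditions are necessary even if all accesses are Gaussian.*

Below $\kappa_*$ the failure is complete, and no prepayment of order $q^2$ prevents it.

**Theorem 4.** *Let $0<\kappa<\kappa_*$. Suppose charges $c_q$ satisfy $\limsup_{q\to0}c_q(v)/q^2\le Ke^{2\kappa v}$ for every $v$, for some $K>0$. Given $\epsilon,\beta>0$, for all sufficiently small $q$ there are neighboring datasets and a batch-reusing algorithm with Gaussian accesses such that, on either dataset, with probability at least $1-\beta$:*

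1. *the total charge stays below $\epsilon$; and*
2. *a test of the transcript correctly identifies the dataset.*

By (1), this covers $K\,\mathsf{amp}(\kappa V)$. The proof also covers the rule of amplifying each access separately by the bound of [6], because its leading term is $\frac\alpha2q^2\sum_j(e^{2\rho_j}-1)\le\frac\alpha2q^2e^{2V}$. This refutes the accounting principle used in [1]. It does not assert that the runs reported there leak in this way.

Finally, it matters that each cost is announced before its access.

**Proposition 2.** *Suppose that every mechanism that is ex-post $(\lambda,\lambda V(\cdot))$-RDP for all $\lambda>1$ becomes ex-post $(\alpha,c(V(\cdot)))$-RDP after Poisson subsampling. Then $c(v)\ge q(1-e^{-v})$ for all $v>0$.*

## 6 Conclusions

A hidden minibatch can be revisited adaptively, without a cap, while retaining quadratic amplification. We found the exact price among rescalings of the usual accountant and showed that it vanishes for small budgets. The results concern Poisson sampling and a fixed integer order. They apply without loss to Gaussian and pure-DP accesses. For arbitrary zCDP accesses, Lemma 1 loses a factor of two in $V$, and we have not determined whether that loss is necessary.

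## A Proof of Theorem 1

Write $\theta=1-\gamma$, $\kappa=\kappa_\gamma$, and

$$g_+(x)=(1-q+qx)^\alpha,\qquad g_-(x)=(1-q+qx)^{1-\alpha},\qquad H(v)=e^{(\alpha-1)c_{\gamma,v_0}(v)}.$$

Let $(P,Q)$ be the output laws of a mechanism of cost $\rho$ on two neighbors, and let $Z=dP/dQ$ under $Q$. Let $\tilde Z$ be the corresponding ratio for the symmetric pair in Definition 3. Both ratios are positive with mean one. They satisfy

$$\mathbb E\varphi(Z)\le\mathbb E\varphi(\tilde Z),\qquad \mathbb E\tilde Z^\lambda\le e^{\lambda(\lambda-1)\rho},\qquad \mathbb E\psi(\tilde Z)=\mathbb E[\tilde Z\psi(1/\tilde Z)]\tag{3}$$

for convex $\varphi\ge0$, for $\lambda\ge1$, and whenever $\psi(\tilde Z)$ is integrable. These follow from Jensen's inequality, the divergence bound, and symmetry, respectively.

We construct Borel functions $U_+$ and $U_-$ of $x>0$ and $v\ge0$ such that

$$U_\pm(x,v)\ge\frac{g_\pm(x)}{H(v)},\qquad U_\pm(1,0)\le1,\qquad \mathbb EU_\pm(xZ,v+\rho)\le U_\pm(x,v).\tag{4}$$

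### A.1 The first direction

**Lemma 2.** *For $k\ge1$, $x>0$, $0<b\le1$ and $m>0$,*

$$b^\theta m^\gamma x^k\le\theta bx^{k/\theta}+\gamma+\gamma\min(x,1)(m-1).$$

*Proof.* By the weighted AM–GM inequality, the left side is at most $\theta bx^{k/\theta}+\gamma m$. This suffices if $x\ge1$ or $m\le1$.

Suppose $x<1<m$. Since $b^\theta m^\gamma\le\theta b+\gamma m$, the right side minus the left side is at least

$$\theta b(x^{k/\theta}-x^k)+\gamma m(x-x^k)+\gamma(1-x).$$

The first bracket is nonpositive and the second is nonnegative. Replacing $b$ and $m$ by $1$ can therefore only decrease the expression. The result is $\theta x^{k/\theta}+\gamma-x^k$, which is nonnegative by AM–GM. ∎

Put $\lambda_k=k/\theta$ and $a_k=e^{k(k-1)u}$, and define

$$U_+(x,v)=\frac1{A(u)}\left[w_0+w_1x+\sum_{k=2}^\alpha w_ka_k\Big(\theta x^{\lambda_k}e^{-\lambda_k(\lambda_k-1)v}+\gamma\Big)\right].$$

**Lemma 3.** *The function $U_+$ satisfies (4), also with $\tilde Z$ in place of $Z$.*

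*Proof.* We have $U_+(1,0)=1$, and the last inequality in (4) follows term by term from (3).

For the first inequality, let

$$s=\kappa(v-v_0)_+,\qquad R=\frac{A(u+s)}{A(u)}\ge1,\qquad m_k=\frac{e^{k(k-1)s}}R.$$

Then $H(v)=A(u)R^\gamma$ and

$$\sum_{k=0}^\alpha w_ka_k(m_k-1)=0.\tag{5}$$

For $k\ge2$, let $b_k=e^{-\lambda_k(\lambda_k-1)v}$. We have

$$\lambda_k-1=\frac{k-1+\gamma}{\theta}\le(k-1)\gamma\kappa,\qquad \gamma\kappa v\le u+\gamma s.$$

Hence $b_k^\theta\ge e^{-k(k-1)(u+\gamma s)}$, which is the same as $a_kb_k^\theta m_k^\gamma\ge R^{-\gamma}$. Lemma 2 gives

$$R^{-\gamma}x^k\le a_k\big[\theta b_kx^{\lambda_k}+\gamma+\gamma\min(x,1)(m_k-1)\big].$$

For $k\in\{0,1\}$ we have $a_k=1$, $m_k=1/R\le1$ and $x^k\ge\min(x,1)$. Since $R^{-\gamma}\le1+\gamma(1/R-1)$,

$$R^{-\gamma}x^k\le x^k+\gamma\min(x,1)(m_k-1).$$

Multiply these inequalities by $w_k$ and add them. The terms containing $m_k-1$ cancel by (5), leaving $R^{-\gamma}g_+(x)\le A(u)U_+(x,v)$. ∎

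### A.2 The second direction

**Lemma 4.** *For $0<x\le y$,*

$$\frac{\mathbb Eg_-(x\tilde Z)}{g_-(x)}\le\frac{\mathbb Eg_+(y\tilde Z)}{g_+(y)}.$$

*Proof.* Let $p=qx/(1-q+qx)$ and $h(z)=1-p+pz$. Then

$$g_+(xz)=g_+(x)h(z)^\alpha,\qquad g_-(xz)=g_-(x)h(z)^{1-\alpha}.$$

We first treat $y=x$, following [5]. The function $S(t)=\sum_{i=1-\alpha}^{\alpha-1}t^i$ is increasing on $[1,\infty)$. It satisfies $S(1/t)=S(t)$ and $(t-1)S(t)=t^\alpha-t^{1-\alpha}$. By the symmetry in (3),

$$\mathbb E\big[h(\tilde Z)^\alpha-h(\tilde Z)^{1-\alpha}\big]=\frac p2\,\mathbb E\Big[(\tilde Z-1)\big(S(h(\tilde Z))-S(h(1/\tilde Z))\big)\Big].$$

Expanding the product shows $h(z)h(1/z)\ge1$. For $z\ge1$ this gives $h(z)\ge1/h(1/z)\ge1$, so the integrand is nonnegative. The case $z<1$ follows by exchanging $z$ and $1/z$.

For $y>x$, note that $p\mapsto\mathbb E(1-p+p\tilde Z)^\alpha$ is convex and attains its minimum at $p=0$. It is therefore nondecreasing, and $p$ increases with $x$. ∎

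Define

$$\Psi(x,v)=\inf_{r\ge1}\frac{U_+(rx,v)}{g_+(rx)},\qquad F(x,v)=g_-(x)\Psi(x,v).$$

The function $\Psi$ is nondecreasing in $x$. Lemma 3 gives $\Psi(x,v)\ge1/H(v)$ and $\Psi(1,0)\le1$.

Fix $y\ge x$ and put $v'=v+\rho$. Recall that $g_-$ is decreasing and $g_+$ is increasing. We obtain

$$\begin{aligned}
\mathbb EF(x\tilde Z,v')&\le\mathbb E\big[g_-(x\tilde Z)\Psi(y\tilde Z,v')\big]\\
&\le\mathbb Eg_-(x\tilde Z)\cdot\mathbb E\Psi(y\tilde Z,v')\\
&\le\frac{g_-(x)}{g_+(y)}\,\mathbb Eg_+(y\tilde Z)\cdot\mathbb E\Psi(y\tilde Z,v')\\
&\le\frac{g_-(x)}{g_+(y)}\,\mathbb E\big[g_+(y\tilde Z)\Psi(y\tilde Z,v')\big]\\
&\le\frac{g_-(x)}{g_+(y)}\,U_+(y,v).
\end{aligned}$$

The second and fourth lines use Chebyshev's association inequality, and the third uses Lemma 4. The last uses $g_+\Psi\le U_+$ and Lemma 3. All expectations are finite, since $g_-$ is bounded and $\Psi\le(1-q)^{-\alpha}U_+$. Taking the infimum over $y\ge x$ gives

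$$\mathbb EF(x\tilde Z,v+\rho)\le F(x,v).\tag{6}$$

To pass from $\tilde Z$ to $Z$, take the convex envelope in $x$:

$$U_-(x,v)=\inf_Y\mathbb EF(xY,v),$$

where $Y$ ranges over positive, finitely valued random variables with mean one. As an infimum of upper semicontinuous functions, $U_-$ is upper semicontinuous, hence Borel, jointly in $(x,v,\gamma,v_0)$.

Convexity of $g_-$ gives $U_-\ge g_-/H$, and the choice $Y=1$ gives $U_-(1,0)\le1$. For each $Y$, taken independent of $\tilde Z$, (3) and (6) give

$$\mathbb EU_-(xZ,v')\le\mathbb EU_-(x\tilde Z,v')\le\mathbb EF(xY\tilde Z,v')\le\mathbb EF(xY,v).$$

Taking the infimum over $Y$ completes (4).

### A.3 Composition

Consider the neighbors $D$ and $D\cup\{\mathbf d\}$. Condition on the contents of all batches apart from $\mathbf d$, and let $Q$ be the law of the transcript when no batch contains $\mathbf d$. Let $L_i$ be the product, over the accesses to batch $i$, of the one-step likelihood ratios for adding $\mathbf d$ to that batch.

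If $\mathbf d$ belongs to exactly the batches in a set $I$, the transcript has density $\prod_{i\in I}L_i$ with respect to $Q$. The memberships are independent, so under $D\cup\{\mathbf d\}$ its density is $\prod_i(1-q+qL_i)$.

For either sign, consider the running product $\prod_iU_\pm(L_i,V_i)$ over opened batches, each with its own parameters. Opening a batch inserts a factor at most one. An access changes one factor, and its cost is determined by the past. By (4), the product is a nonnegative $Q$-supermartingale starting at one. Therefore

$$\mathbb E_Q\left[\prod_ig_\pm(L_i)\;e^{-(\alpha-1)\sum_ic_i(V_i)}\right]\le1.$$

These are the two directions of Definition 2 for the conditional laws. The exponential weight depends only on the transcript, and $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is jointly convex. Both inequalities therefore survive averaging over the other records' memberships. ∎

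## B Proof of Theorem 2

Jensen's inequality gives $\mathsf{amp}(v)\ge\alpha q^2v$, which proves the second inequality.

Let $J\sim\mathrm{Bin}(\alpha-2,q)$. Since $(J+2)(J+1)\le J(J-1)+4\alpha$ and $\mathbb Ee^{J(J-1)v}\le A(v)$,

$$A'(v)=\alpha(\alpha-1)q^2\,\mathbb Ee^{(J+2)(J+1)v}\le\alpha(\alpha-1)q^2e^{4\alpha v}A(v).$$

Hence $\mathsf{amp}(v)\le\alpha q^2ve^{4\alpha v}$. For $\gamma\le1/3$ we have $\gamma\kappa_\gamma\le1+3\gamma\le2$, so $4\alpha\kappa_\gamma V\le8\gamma$. It follows that

$$\gamma\,\mathsf{amp}(\kappa_\gamma V)\le(1+3\gamma)e^{8\gamma}\alpha q^2V\le e^{11\gamma}\alpha q^2V.\qquad∎$$

## C Proof of Theorems 3 and 4

Fix a record $\mathbf d\notin D$. A *Gaussian session* repeatedly releases $\mathbf 1\{\mathbf d\in B\}+\mathcal N(0,1/h)$ on one batch and stops after a bounded number of releases. Each release has cost $h/2$.

Expectations are taken with $\mathbf d\notin B$ unless stated otherwise. After $j$ releases, put $t=jh$. The likelihood ratio and total cost can then be written as

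$$L_t=e^{W_t-t/2},\qquad V=t/2,$$

for a standard Brownian motion $W$. Let $L$ be the final ratio and $\chi^2=\mathbb EL^2-1$. All moments of $L$ are finite, $\mathbb EL=1$, and $V$ takes finitely many values.

**Lemma 5.** *Suppose $c_q$ is valid at ratio $q$ for every $q$, and $\limsup_{q\to0}c_q(v)/q^2\le C(v)<\infty$ at each cost attained by a given Gaussian session. Then $\frac\alpha2\chi^2\le\mathbb EC(V)$.*

*Proof.* By validity and $e^{-x}\ge1-x$,

$$1\ge\mathbb E\big[(1+q(L-1))^\alpha\,(1-(\alpha-1)c_q(V))\big]\ge1+(\alpha-1)q^2\Big(\tfrac\alpha2\chi^2-\mathbb EC(V)-o(1)\Big).\qquad∎$$

**Lemma 6.** *Taking suprema over Gaussian sessions,*

$$\sup\frac{\chi^2}{\mathbb Ee^{2\kappa V}}=\infty\quad(0<\kappa<\kappa_*),\qquad\sup\frac{\chi^2}{\mathbb Ee^{2\kappa V}-1}\ge\gamma(\kappa)\quad(\kappa\ge\kappa_*).$$

*Proof.* For $s>1$ and $\xi>0$, let

$$\mu=\frac{s+1}2,\qquad X_t=W_t-\mu t,\qquad\tau=\inf\{t:X_t=-\xi\}.$$

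The passage time $\tau$ has density $\xi(2\pi t^3)^{-1/2}e^{-(\xi-\mu t)^2/(2t)}$ [21, §3.5.C]. Integrating gives

$$\mathbb Ee^{s\tau}=\begin{cases}\exp\big(\xi(\mu-\sqrt{\mu^2-2s})\big)&\text{if }\mu^2\ge2s,\\ \infty&\text{otherwise.}\end{cases}$$

Since $\mu^2-2s=(s^2-6s+1)/4$, this is finite exactly when $s\ge\kappa_*$. Also $L_t^2=e^{st+2X_t}$, so for every $T>0$,

$$\mathbb EL_{\tau\wedge T}^2\ge e^{-2\xi}M_T,\qquad M_T:=\mathbb Ee^{s(\tau\wedge T)}.\tag{7}$$

The stopping time $\tau\wedge T$ is a limit of Gaussian sessions. Take $h=T2^{-n}$, and stop at the first grid time with $X_t<-\xi$, or at $T$. These times decrease to $\tau\wedge T$ almost surely, because $X$ is continuous and passes below $-\xi$ immediately after hitting it. By Doob's inequality, $\sup_{t\le T}L_t^2$ is integrable. Dominated convergence thus applies to both $\mathbb EL^2$ and $\mathbb Ee^{2\kappa V}$, and we may work with $\tau\wedge T$.

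Suppose $\kappa<\kappa_*$, and choose $\max(1,\kappa)<s<\kappa_*$. Then $M_T\to\infty$, while Jensen's inequality gives $\mathbb Ee^{\kappa(\tau\wedge T)}\le M_T^{\kappa/s}$. The first claim follows from (7).

Suppose $\kappa\ge\kappa_*$. Take $s=\kappa$ and $\lambda=\frac12(\kappa+1-\sqrt{\kappa^2-6\kappa+1})$. Then $M_T\to e^{\lambda\xi}$, so by (7) the second supremum is at least

$$\frac{e^{(\lambda-2)\xi}-1}{e^{\lambda\xi}-1}.$$

As $\xi\to0$, this tends to $1-2/\lambda=\gamma(\kappa)$. ∎

**Proof of Theorem 3.** For $\kappa\ge\kappa_*$, the number $\gamma=\gamma(\kappa)\in(0,1)$ solves $\kappa\gamma^2-(\kappa-1)\gamma+1=0$. This equation says $\kappa_\gamma=\kappa$. Theorem 1 with $v_0=0$ gives sufficiency, since increasing a charge preserves validity.

Conversely, (1) and Lemma 5 imply $\chi^2\le K(\mathbb Ee^{2\kappa V}-1)$ for every Gaussian session. Lemma 6 then gives both conditions. ∎

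**Proof of Theorem 4.** By Lemma 6, there is a Gaussian session whose $m=\mathbb Ee^{2\kappa V}$ satisfies $16Km/(\epsilon\chi^2)<\beta/2$. Fix it, and run it independently on

$$N=\lfloor\epsilon/(4Kmq^2)\rfloor$$

batches.

For small $q$, the running charge is at most $\sum_{i\le N}2Kq^2e^{2\kappa V_i}$. The laws of one session under $D$ and $D\cup\{\mathbf d\}$ differ by at most $q$ in total variation, and $V$ is bounded. Under either dataset, this sum therefore has mean tending to $\epsilon/2$ and variance $O(q^2)$. It is below $\epsilon$ with probability tending to one.

Now let $G=\sum_{i\le N}(L_i-1)$. Under $D$, it has mean zero and variance $N\chi^2$. Under $D\cup\{\mathbf d\}$, each session has density $1+q(L-1)$, so $G$ has mean $Nq\chi^2$ and variance $N(\chi^2+O(q))$.

Declare $\mathbf d$ present when $G>Nq\chi^2/2$. By Chebyshev's inequality, each error probability is at most

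$$\frac{4+o(1)}{Nq^2\chi^2}=\frac{16Km}{\epsilon\chi^2}+o(1)<\frac\beta2$$

for small $q$. A union bound finishes the proof. ∎

## D Proof of Propositions 1 and 2

**Proposition 1.** One Gaussian release of cost $\rho$, with likelihood ratio $Z_1$, satisfies $\mathbb Eg_+(Z_1)/A(\rho)=1$. Given $Z_1$, a second release multiplies the conditional expectation of $g_+(L)/A(V)$ by

$$\frac{A(\rho)}{A(2\rho)}\,\mathbb E_{Z_2}(1-p+pZ_2)^\alpha,\qquad p=\frac{qZ_1}{1-q+qZ_1}.$$

As $Z_1\to\infty$, this factor tends to $A(\rho)e^{\alpha(\alpha-1)\rho}/A(2\rho)>1$. Making the second release only when $Z_1$ is large enough therefore violates Definition 2.

For the quantitative claim, take $h=\bar v$ and make the second release exactly when $Z_1>1$. Since $\log Z_1\sim\mathcal N(-h/2,h)$,

$$\chi^2=(e^h-1)\big(1+e^h\Phi(3\sqrt h/2)\big),\qquad\mathbb Ee^{2V}-1=(e^h-1)\big(1+e^h\Phi(-\sqrt h/2)\big).$$

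Apply Lemma 5 with $C(v)=r\frac\alpha2(e^{2v}-1)$. ∎

**Proposition 2.** Fix $\zeta\in(0,1)$. Consider a binary mechanism with law $Q$ when $\mathbf d$ is absent and law $P$ when it is present, where

$$Q(0)=1-\zeta,\qquad P(0)=e^{-v}(1-\zeta).$$

Declare $V(y)=|\log(P(y)/Q(y))|$, so that $V(0)=v$. Both likelihood ratios are at most $e^{V(y)}$, so the mechanism is ex-post $(\lambda,\lambda V)$-RDP for every $\lambda>1$.

After subsampling, the output $0$ alone contributes

$$(1-\zeta)(1-q+qe^{-v})^{1-\alpha}e^{-(\alpha-1)c(v)}$$

to one direction of Definition 2, and this must be at most one. Letting $\zeta\to0$ gives $c(v)\ge-\log(1-q(1-e^{-v}))\ge q(1-e^{-v})$. ∎
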